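# Dynamic Equivalents of Bounded Size for Large-Scale Power Networks with Comparable Inertias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power system studies routinely replace a large network by a small one that behaves in the same way at a few buses of interest. Dynamics concentration justifies this practice for tightly-connected networks on a fixed frequency band, but it does not capture electromechanical oscillations. In this paper, we remove both restrictions for linearized networks with lossless lines. Suppose that the machines have comparable inertias and that their damping and control dynamics belong to a compact, strictly passive family. We show that every connected network is then within $\epsilon$, in the $\mathcal H_\infty$ norm at any $k$ terminals, of a passive network with positive line weights and a bounded number of nodes. The bound is not explicit, but it is independent of the network size, the topology and the line weights, so the oscillations may be arbitrarily lightly damped. The small network has exactly the same aggregate dynamics as the large one. We also show that such equivalents cannot in general be obtained by merging nodes, and that the assumption on the inertias cannot be dropped. A two-terminal chain of $n+1$ machines with exponentially varying inertias requires at least $cn/\log n$ nodes at a fixed accuracy, even if these nodes carry arbitrary passive dynamics.

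## I. Introduction

Reduced models of networked systems are needed for simulation, stability assessment and control design. In power engineering the preferred reduced model is a *dynamic equivalent*: a small network of machines and lines that can stand in for a large one at a set of retained buses [4]. Such a model is passive by construction, and its parameters have a physical meaning. Two approaches to the problem have received particular attention: coherency and projection.

Coherency, on one hand, replaces a group of nodes that move together by one node. Min and Mallada [1] showed that, as the size and the algebraic connectivity of a heterogeneous network grow, its transfer matrix concentrates on a single scalar system, the harmonic mean of the node dynamics. Non-asymptotic bounds were given in [2], and networks made of several tight groups were treated in [3]. These approximations hold on compact sets of frequencies. As the connectivity of a power network grows, its oscillatory modes leave every such set, but their resonance peaks need not become smaller.

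Projection methods, on the other hand, apply to general graphs. Kron reduction [5] is exact for static networks. Clustering preserves the network form, with error bounds that depend on the chosen partition [6], [7]. Balanced truncation can be converted to network form, but its inputs and outputs no longer belong to individual nodes [8]. Recent work retains interface nodes [9], allocates accuracy among reduced subsystems [10], and observes that enriching an aggregate model with local modes destroys the sign pattern of the Laplacian [11].

A basic question is left open by both approaches: *does a small dynamic equivalent exist at all?* To our knowledge, no earlier result bounds the number of nodes needed at a prescribed $\mathcal H_\infty$ accuracy, uniformly over power networks. The difficulty is that a lightly damped resonance must be placed with arbitrarily high relative precision, on several time scales at once, while every line weight stays positive.

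In this paper, we answer this question for linearized networks with lossless lines and machines from a compact, strictly passive family.

1. If the inertias lie in $[1/\beta,\beta]$, every connected network has an $\epsilon$-accurate equivalent at $k$ terminals whose size depends only on $k$, $\epsilon$, $\beta$ and the family (Theorem 3.7). Nothing else is assumed about the graph or its weights.
2. Merging nodes does not suffice. In some tightly-connected networks of identical machines, merging any two nodes gives an error almost as large as the response itself (Proposition 4.1).
3. Without a bound on the inertias, no size bound exists. With two terminals and a fixed accuracy, the size must grow at least like $\log\beta/\log\log\beta$ (Theorem 4.4).

The first result is an existence theorem. Its proof uses compactness and gives no explicit bound. The equivalent consists of one hub, which carries the bulk of the aggregate dynamics of [1], and boundedly many satellites, which reproduce the oscillations.

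Several ingredients have precedents. Lemma 3.1 is an unbalanced form of the doubling used by Gremban [12] and by Jordan, Gosset and Love [13] to remove signs from a matrix. The partition in Lemma 3.3 is a standard device in the local theory of $L^p$ spaces [14]. Lemma 3.4 is a tangential interpolation, related to the Loewner framework [15]. The lower bound is in the spirit of Fano's limits on impedance matching [16].

Section II gives the preliminaries and the problem statement. Section III constructs the equivalent, Section IV presents the two negative results, and Section V concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\|\cdot\|_\infty$ is the $\mathcal H_\infty$ norm, and $j=\sqrt{-1}$. The symbols $\ge$, $>$ and $|\cdot|$ act entrywise. For a symmetric matrix $A$, $P_{\mathcal I}$ is its spectral projector on the interval $\mathcal I$. A *Z-matrix* is a real symmetric matrix with nonpositive off-diagonal entries. A positive definite Z-matrix has a nonnegative inverse. For a set $S$ of nodes, $\partial S$ is the total weight of the lines leaving $S$.

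## II. Preliminaries

### A. Resonance functions

Throughout, $z=t+jy$ with $t\ge0$ and $y>0$. Define

$$\phi_z(\lambda)=\frac1{1+j(\lambda-t)/y}=\frac{-jy}{\lambda-z}.$$

As $\lambda$ runs over $\mathbb R$, $\phi_z(\lambda)$ goes once around the circle with diameter $[0,1]$. Its modulus increases with $y$, and

$$|\phi_z|\le3|\phi_{j\rho}|\qquad\text{whenever }|z|\le\rho. \tag{1}$$

For symmetric $A,\hat A$ and any matrix $J$ of compatible size,

$$\phi_z(\hat A)J-J\phi_z(A)=-\phi_z(\hat A)(\hat AJ-JA)(A-z)^{-1}. \tag{2}$$

**Lemma 2.1.** *Let $A\succeq0$, let $Y$ have $d$ orthonormal columns, and let $\eta>0$. Then $[0,\infty)$ splits into at most $2d/\eta^2+1$ intervals, each of which is a single point or satisfies $\|P_{\mathcal I}Y\|_F\le\eta$. For any disjoint family of such intervals, any points $\alpha_{\mathcal I}$ in their closures, and all $z$,*

$$\Big\|\sum_{\mathcal I}\big(\phi_z(A)-\phi_z(\alpha_{\mathcal I})\big)P_{\mathcal I}Y\Big\|\le2\eta .$$

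Fix $\beta\ge1$. A *damping matrix* is a diagonal matrix $D$ whose entries have real part at least $1$ and modulus at most $\beta$. Put

$$X=\big(D+j(A-t)/y\big)^{-1}.$$

Taking real parts gives $\|X\|\le1$. Since $X^{-1}=\phi_z(A)^{-1}+D-I$, we also have

$$\|X\phi_z(A)^{-1}\|\le2\beta,\qquad \|\phi_z(A)^{-1}X\|\le2\beta. \tag{3}$$

If $\hat X$ is defined from $\hat A,\hat D$ and $JD=\hat DJ$, multiplying out gives

$$\hat XJ-JX=\hat X\phi_z(\hat A)^{-1}\,\big[\phi_z(\hat A)J-J\phi_z(A)\big]\,\phi_z(A)^{-1}X. \tag{4}$$

**Lemma 2.2.** *Let $A\succeq0$, divide its indices into at most $\nu$ types, and let $B$ be a set of $k$ indices. There is a real subspace $\mathcal Y$ containing all $e_a$, $a\in B$, with dimension bounded in terms of $k,\nu,\beta,\eta$, that has the following property. For all $a\in B$, all $z$, and all damping matrices that are constant on each type, $\phi_z(A)^{-1}Xe_a$ is within $\eta$ of $\mathcal Y+j\mathcal Y$.*

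Proofs of lemmas are in the appendix unless given in place.

### B. Problem Statement

We use the power network model of [1]. Let $L$ be the Laplacian of a connected undirected graph on $n$ nodes with weights $w_{il}\ge0$. The transfer matrix from power disturbances to frequency deviations is

$$T(s)=\Big(\mathrm{diag}\{g_i^{-1}(s)\}+\frac1sL\Big)^{-1}.$$

**Assumption 1.** The node dynamics are $g_i^{-1}(s)=m_i(s+h_i(s))$, with $m_i\in[1/\beta,\beta]$ and $h_i\in\mathcal H$. Here $\mathcal H$ is a set of stable proper real-rational functions that is compact in the $\mathcal H_\infty$ norm. Its elements satisfy $\mathrm{Re}\,h\ge1$ and $|h|\le\beta$ on the closed right half-plane.

After a choice of time unit, this covers swing dynamics. It also covers generators with turbine control, $g_i^{-1}(s)=m_is+d_i+r_i^{-1}/(\tau_is+1)$, with parameters in a compact subset of $(0,\infty)^4$. Since the scale of $L$ is free, the modal damping ratios can be arbitrarily small.

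Let $B$ be a set of $k$ *terminals*, and let $T_B$ be the corresponding $k\times k$ block of $T$.

**Definition (Dynamic equivalent).** An *equivalent* is a connected network of the same form, with nonnegative line weights, that contains the terminals with their original dynamics and in which every $\hat g_i^{-1}$ is positive real. It is an *$\epsilon$-equivalent* if $\|T_B-\hat T_B\|_\infty\le\epsilon$.

By passivity, $T_B$ and $\hat T_B$ are bounded and analytic in the right half-plane. Let $M=\mathrm{diag}\{m_i\}$ and $A=M^{-1/2}LM^{-1/2}$. Then

$$M^{1/2}T(-jy)M^{1/2}=X,\qquad z=y^2+jy,\qquad D=\mathrm{diag}\{h_i(-jy)\}.$$

It therefore suffices to approximate the terminal block $X_{BB}$ uniformly in $z$ and $D$. We will show that this can be done with a number of nodes that depends only on $k,\beta,\mathcal H,\epsilon$.

## III. Dynamic equivalents of large-scale networks

We first show that weak lines of the wrong sign can be simulated by positive ones. We then identify finitely many time scales, build a coarse model for each, and add one node per resonance to place that resonance exactly.

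### A. Removing negative lines

**Lemma 3.1.** *Let $\hat A=A_1+\Delta$ be symmetric of order $N_0$, where $A_1$ is a Z-matrix and the index set contains $B$. Give each index $x$ a function $\hat h_x\in\mathcal H$, with $\hat h_a=h_a$ on $B$. Let $0<\eta\le1/2$, and suppose that some $u>0$ satisfies*

$$u_a=\sqrt{m_a}\quad(a\in B),\qquad A_1u>\frac2\eta|\Delta|u. \tag{5}$$

*Then there is an equivalent with $2N_0+1$ nodes such that, at every nonzero frequency,*

$$\|M_B^{1/2}\hat T_BM_B^{1/2}-\hat X_{BB}\|\le2\eta .$$

*One node, the hub, may have any positive real $\hat g_0^{-1}$. The others have dynamics of the form $\hat m(s+\hat h_x)$, with total inertia $\|u\|^2/\eta$.*

*Proof.* Let $p=(\sqrt\eta,\sqrt{1-\eta})^T$ and $q=(\sqrt{1-\eta},-\sqrt\eta)^T$, and put

$$\tilde A=\hat A\otimes I_2-\eta^{-1}|\Delta|\otimes pp^T,\qquad r=\eta^{-1/2}u\otimes p .$$

Every entry of $pp^T$ is at least $\eta$, so $\tilde A$ is a Z-matrix. By (5),

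$$\tilde Ar=\eta^{-1/2}(\hat A-\eta^{-1}|\Delta|)u\otimes p>0 .$$

Thus $\mathrm{diag}(r)\tilde A\,\mathrm{diag}(r)$ is a Z-matrix with positive row sums. Joining each node to a hub, with its row sum as the weight, completes it to a Laplacian. Give node $(x,i)$ the inertia $r_{x,i}^2$ and the function $\hat h_x$. Node $(a,1)$ has inertia $m_a$ and serves as terminal $a$.

In inertia-scaled coordinates, the subspace $\mathbb R^{N_0}\otimes q$ is decoupled from $\mathbb R^{N_0}\otimes p$ and from the hub, and $\tilde A$ acts on it as $\hat A$. The scaled terminal response is therefore $(1-\eta)\hat X_{BB}+\eta X'$. Here $X'$ is the response of a passive system with damping at least $1$ at its inputs, so $\|X'\|\le1$. ∎

### B. Time scales

The next lemma shows that a terminal takes part in slow modes only if it belongs to a small, weakly attached group.

**Lemma 3.2.** *There are $n_0$ and $c>0$, depending only on $\beta$ and $\eta$, such that the following holds for $n>n_0$. If*

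$$\chi_a=\min\{\partial S:\ a\in S,\ |S|\le n_0\},$$

*then $\|P_{[0,c\chi_a]}e_a\|\le\eta$.*

The main theorem is proved by contradiction. Hence, for the rest of this section, we fix a small $\eta$ and a sequence of networks satisfying Assumption 1, with $k$ terminals and $n\to\infty$. We pass to subsequences freely and suppress the index.

*Types.* By compactness of $\mathcal H$, divide the nodes into boundedly many types, with each terminal forming its own type, so that the $h_i$ in a type differ by at most $\eta$. Replacing them by one member of the type changes $X$ by at most $\eta$. We make this replacement, and let $Y$ be an orthonormal basis of the space in Lemma 2.2.

*Scales.* Let $S_a$ attain $\chi_a$, and call $\bigcup_aS_a$ the *core*. Let $\mathcal E$ be the set of eigenvalues of all principal submatrices of $A$ indexed by subsets of the core. The $\chi_a$ and the elements of $\mathcal E$ are positive and bounded in number. Along a subsequence all their ratios converge in $[0,\infty]$. So there are finitely many scales $\Omega_1<\Omega_2<\cdots$, with $\Omega_{\ell+1}/\Omega_\ell\to\infty$, such that each of these numbers stays within a constant factor of one scale.

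Let $\mathcal K_\ell$ be the union of those $S_a$ for which $\chi_a$ belongs to one of the first $\ell$ scales. Put $\mathcal K_0=\emptyset$ and $\mathcal C_\ell=\mathcal K_\ell\setminus\mathcal K_{\ell-1}$. Since $m_i\ge1/\beta$,

$$\text{the block of $A$ joining $\mathcal K_\ell$, or $\mathcal C_\ell$, to its complement has norm }O(\Omega_\ell). \tag{6}$$

*Modes.* Take the intervals of Lemma 2.1 for $Y$. Cut them further at the points of $\mathcal E$ and at the midpoints between consecutive points of $\mathcal E$. Along a subsequence, every endpoint divided by every $\Omega_\ell$ converges in $[0,\infty]$. An interval is *narrow at level $\ell$* if its two endpoints, divided by $\Omega_\ell$, have the same finite positive limit.

For each narrow interval $\mathcal I$, let $\alpha_{\mathcal I}$ be its endpoint nearer to $\mathcal E$, and choose an orthonormal basis of the range of $P_{\mathcal I}Y$. Together these bases give boundedly many orthonormal *modes* $\xi_i$, with values $\alpha_i$ and levels $\ell(i)$. Order them by increasing level and put $\Lambda=\mathrm{diag}\{\alpha_i\}$. They satisfy

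$$\|(A-\alpha_i)\xi_i\|=o(\Omega_{\ell(i)}),\qquad \big\|\big((A-\alpha_i)\xi_i\big)_{\mathcal C_\ell}\big\|=O(\Omega_\ell)\ \text{ for every }\ell. \tag{7}$$

The first bound follows from narrowness. For the second, note that $|\lambda-\alpha_{\mathcal I}|\le\mathrm{dist}(\lambda,\mathcal E)$ on $\mathcal I$. Let $e$ be a unit eigenvector of $A_{\mathcal C_\ell\mathcal C_\ell}$, extended by zero, with eigenvalue $\lambda_0\in\mathcal E$. Then, by (6),

$$|e^T(A-\alpha_i)\xi_i|\le\|(A-\alpha_i)P_{\mathcal I}e\|\le\|(A-\lambda_0)e\|=O(\Omega_\ell).$$

*Parameters.* We now choose a large $K$, then a small $\tau$, and finally a network far along the sequence. Constants in $O(\cdot)$ may depend on $\eta$ and on the sequence, **but not on $K$ or $\tau$**. The symbol $o(\cdot)$ refers to the sequence, with $K$ and $\tau$ fixed.

Let $\delta<1/(2K)$ be smaller than the distance between any two distinct limits of endpoints at the same scale. Put

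$$y_0=\eta\delta/2,\qquad Z=[0,K]+j[y_0,K],\qquad \tau_1=\tau,\qquad\tau_{\ell+1}=\tau_\ell^4 .$$

### C. Coarse models and exact resonances

**Lemma 3.3.** *Let $G=\begin{bmatrix}G_{11}&-W^T\\-W&G_{22}\end{bmatrix}\succeq0$ be a Z-matrix whose indices are divided into types. Let $\mathcal F$ be a real subspace and $\sigma>0$. There is a matrix $Q\ge0$ with orthonormal columns, each supported in one type, and a Z-matrix $G'_{22}\succeq0$, such that*

$$J=\begin{bmatrix}I&0\\0&Q^T\end{bmatrix},\qquad G'=\begin{bmatrix}G_{11}&-W^TQ\\-Q^TW&G'_{22}\end{bmatrix}$$

*have the following properties.*

1. *For all unit $f\in\mathcal F$ and $z\in Z$,*
$$\|J^TJf-f\|\le\sigma^2,\qquad\|(G'-z)^{-1}Jf-J(G-z)^{-1}f\|\le\sigma^2 .$$
2. $\|Q(G'_{22}+\sigma)^{-1}Q^TW-(G_{22}+\sigma)^{-1}W\|\le\sigma^2$.

*The order of $G'$ is bounded in terms of $\sigma$, $Z$, $\dim\mathcal F$, the number of types, the order of $G_{11}$, and an upper bound on $\|W\|$.*

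Let $A_\ell$ be the principal submatrix of $A$ on the complement of $\mathcal K_{\ell-1}$, with first block $\mathcal C_\ell$. Apply Lemma 3.3 to $G=A_\ell/\Omega_\ell$ and $\sigma=\tau_\ell$, with $\mathcal F$ spanned by the restrictions of the columns of all $P_{\mathcal I}Y$. Put $A'_\ell=\Omega_\ell G'$ and

$$A_0=\bigoplus_\ell\big(A'_\ell+\tau_\ell\Omega_\ell I\big).$$

The indices of the $\ell$-th summand are the *coarse nodes of level $\ell$*. They inherit types, and they include $\mathcal C_\ell$. Let $J_\ell$ act as the identity on $\mathcal K_\ell$ and map the remaining coordinates into level $\ell$ by $Q^T$. It is a contraction, and $J_\ell D=\hat DJ_\ell$.

The matrix $A_0$ locates resonances only up to a fixed relative error, which may be much larger than their width. We correct this by adding one *tuning node* per mode. It has the level of that mode and an arbitrary type.

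**Lemma 3.4.** *There are vectors $\hat\xi_i$ and a symmetric matrix*

$$\hat A=(A_0\oplus\Lambda)+\Delta,\qquad\Delta=\begin{bmatrix}0&U\\U^T&V\end{bmatrix},$$

*with the following properties.*

1. *$\hat A\hat\xi_i=\alpha_i\hat\xi_i$ exactly, and the matrix with columns $\hat\xi_i-J_{\ell(i)}\xi_i$ has norm at most $3\eta$.*
2. *The block of $\Delta$ within level $\ell$ has Frobenius norm $O(\tau_\ell\Omega_\ell)$. The block between level $\ell$ and any higher level has Frobenius norm $O(\Omega_\ell)$. No tuning node is coupled to a coarse node of higher level.*

**Lemma 3.5.** *Condition (5) holds with $A_1=A_0\oplus\Lambda$, for a vector $u$ whose norm is bounded along the sequence.*

The mechanism behind Lemma 3.5 is the following. Within one level, in units of its scale, the shift in $A_0$ provides a static margin of order $\tau_\ell$. Undoing the shift at the resonances needs couplings of order $\tau_\ell$ to the tuning nodes, but the static load of these couplings is of higher order.

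### D. Uniform accuracy

**Lemma 3.6.** *If $\Omega_\ell/K\le|z|\le K\Omega_\ell$, then*

$$\|\phi_z(\hat A)J_\ell Y-J_\ell\phi_z(A)Y\|\le13\eta .$$

There is no lower bound on $\mathrm{Im}\,z$ in this lemma. We can now prove the main result.

**Theorem 3.7.** *For every $k$, $\beta$, $\mathcal H$ and $\epsilon>0$ there is an $N$ with the following property. Every connected network satisfying Assumption 1, with any $k$ terminals, has an $\epsilon$-equivalent with at most $N$ nodes. The equivalent can be chosen so that*

$$\sum_i\hat g_i^{-1}(s)=\sum_ig_i^{-1}(s),$$

*and so that every $\hat g_i$, with at most one exception, is a positive multiple of the dynamics of an original node.*

*Proof.* Suppose not. Then there is a sequence of networks whose smallest such equivalents have sizes tending to infinity. A network is its own equivalent, so $n\to\infty$. Carry out the construction above for this sequence.

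Fix $z$. Either $z$ lies in a *band*, $\Omega_\ell/K\le|z|\le K\Omega_\ell$, or it lies in a *gap*, $K\Omega_\ell<|z|<\Omega_{\ell+1}/K$. Here $\Omega_0=0$, and the scale after the last one is $\infty$. We compare $X_{ba}$ with $\hat X_{ba}$ for terminals $a,b$.

*Case 1: one terminal is outside $\mathcal K_\ell$.* By symmetry, let it be $a$. Then $\chi_a$ belongs to a scale $\ell'>\ell$, and $|z|\le\Omega_{\ell'}/K$. Put $z_a=j\Omega_{\ell'}/K$. Lemma 3.2 gives

$$\|\phi_{z_a}(A)e_a\|\le\eta+O(1/K)\le2\eta .$$

Lemma 3.6 at level $\ell'$ then gives $\|\phi_{z_a}(\hat A)e_a\|\le15\eta$. By (1) and (3), both $\|Xe_a\|$ and $\|\hat Xe_a\|$ are at most $90\beta\eta$.

*Case 2: $a,b\in\mathcal K_\ell$ and $z$ is in a band.* Then $\hat X_{ba}-X_{ba}=e_b^T(\hat XJ_\ell-J_\ell X)e_a$. By (3), (4), Lemma 2.2 and Lemma 3.6, its modulus is at most $2\beta(26\beta\eta+2\eta)$.

*Case 3: $a,b\in\mathcal K_\ell$ and $z$ is in a gap.* Let $A_c=A_{\mathcal K_\ell\mathcal K_\ell}$, and let $\iota$ denote extension by zero from $\mathcal K_\ell$. By (6) and Lemma 3.4, both $A\iota-\iota A_c$ and $\hat A\iota-\iota A_c$ have norm $O(\Omega_\ell)$. The eigenvalues of $A_c$ lie in $\mathcal E$, so $\|(A_c-z)^{-1}\|\le2/|z|$ for large $K$. By (2)–(4), both $X_{ba}$ and $\hat X_{ba}$ are within $O(1/K)\le\eta$ of the corresponding entry for $A_c$.

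Thus $\|X_{BB}-\hat X_{BB}\|\le Ck\beta^2\eta$ for all $z$, with $C$ an absolute constant. Lemmas 3.5 and 3.1 turn $\hat A$ into an equivalent whose size is bounded along the sequence. Its error, including the replacement by types, is at most $C'k\beta^3\eta$. This is at most $\epsilon$ if $\eta$ was chosen small enough.

Finally, the nodes other than the hub have bounded total inertia $\hat m$. Let $\hat g_0^{-1}$ be $\sum_ig_i^{-1}$ minus the sum of their inverse dynamics. This function is positive real once $n/\beta>\beta\hat m$. We have obtained equivalents of bounded size with all the required properties, a contradiction. ∎

*Remark.* Suppose that a controller $\mathsf C(s)$ at the terminals stabilizes $\hat T_B$, with $\|\mathsf C(I+\hat T_B\mathsf C)^{-1}\|_\infty<1/\epsilon$. By the small-gain theorem it also stabilizes $T_B$. An approximation on a compact frequency band does not give this conclusion.

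## IV. Examples and limitations

### A. Aggregation in a tightly-connected network

*Aggregation* partitions the nonterminal nodes into groups, adds the $g_i^{-1}$ within each group, and adds the line weights between groups.

**Proposition 4.1.** *Take a complete graph with $g_i(s)=1/(s+1)$ and the single terminal $n$. Let $w_{in}=\alpha^2(2+i/n)$ for $i<n$, and let all other weights be $\alpha^2$, where $\alpha\ge n^4$. Then $\|T_B\|_\infty\le1$, and every aggregation that merges at least two nodes has error at least $1-o(1)$ as $n\to\infty$.*

*Proof.* We have $L/\alpha^2=nI-\mathbb 1\mathbb 1^T+L_*$, where $L_*$ is the Laplacian of a star with weights $v_i=1+i/n$. The largest eigenvalue $\nu$ of $L_*$ lies in $[n-1,2n]$. By interlacing, the others are at most $2$. The unit top eigenvector satisfies $\xi_i=-v_i\xi_n/(\nu-v_i)$. Hence $\xi_n^2=1-O(1/n)$, and any two entries of $\xi$ differ by at least $cn^{-2}$.

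Aggregation compresses $L$ to the vectors that are constant on groups. A unit vector of this kind has squared inner product at most $1-c'n^{-4}$ with $\xi$. So every aggregated eigenvalue is at most $\lambda_n(L)-c''\alpha^2n^{-3}$. At $\omega=\sqrt{\lambda_n(L)}$ this gives $|\hat T_B(j\omega)|=O(n^{7/2}/\alpha)$, whereas $\mathrm{Re}\,T_B(j\omega)\ge\xi_n^2$. ∎

Theorem 3.7 applies to these networks, so they do have equivalents of bounded size.

### B. Equivalents of a tapered chain

We first show that a small passive network cannot transmit an oscillation across a very weak cut.

**Lemma 4.2.** *Consider a connected network with $N$ nodes and positive real $g_i^{-1}$. Let $\varrho$ be the effective resistance of its graph between distinct nodes $a$ and $b$. If $\mathrm{Re}\,s>0$ and $T(s)$ exists, then*

$$|T_{ab}(s)|\le\frac{N^3}{\varrho\,|s|}\Big(\frac{|s|}{\mathrm{Re}\,s}\Big)^{2N}|T_{aa}(s)T_{bb}(s)| .$$

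A long network can do so. Let $n$ be even, and consider a path with nodes $0,\dots,n$ and terminals $0,n$. Line $e$ joins $e-1$ to $e$ and has weight

$$w_1=w_2=1,\qquad w_e=n^{-8}4^{3-e}\ \ (3\le e\le n/2),\qquad w_e=w_{n+1-e}.$$

Let $L$ be its Laplacian, and put $m_i=w_i+w_{i+1}$, with $w_0=w_{n+1}=0$. For large $n$, the weakest lines have weight $w_*=w_{n/2}\le2^{-n}$.

**Lemma 4.3.** *For large $n$, the matrix $A=M^{-1/2}LM^{-1/2}$ has the following properties.*

1. *The number $1$ is a simple eigenvalue, and its unit eigenvector satisfies $|\xi_0\xi_n|=1/4+o(1)$. All other eigenvalues are at distance at least $n^{-5}$ from $1$.*
2. *Some set of at most $100$ eigenvalues has a spectral projector $P$ with $\|(I-P)e_a\|=O(1/n)$ at both terminals.*

**Theorem 4.4.** *There are absolute constants $\epsilon_0,c>0$ such that the following holds for all large even $n$ and all $\alpha\ge n^7$. Give the chain the Laplacian $\alpha^2L$ and the swing dynamics $g_i^{-1}(s)=m_i(s+1)$. Then $T_B$ is within $O(n^{-2})$ in $\mathcal H_\infty$ of a system of order at most $200$, but every $\epsilon_0$-equivalent has at least $cn/\log n$ nodes.*

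*Proof.* The first claim follows by keeping only the modes in Lemma 4.3(2).

For the second, rescale time by $\alpha$. The Laplacian becomes $L$ and the node dynamics become $m_i(s+\gamma)$, with $\gamma=1/\alpha$. An $\epsilon_0$-equivalent with $N$ nodes now satisfies $\|T_B-\hat T_B\|_\infty\le\epsilon_0/\gamma$. We have

$$T_B(s)=\sum_\lambda\frac{R_\lambda}{s+\gamma+\lambda/s},\qquad R_\lambda\succeq0,\qquad\sum_\lambda R_\lambda=I .$$

*Step 1: the error away from the imaginary axis.* Both $F=T_B$ and $F=\hat T_B$ are bounded, symmetric and positive real. Since the terminals have unit inertia, $F(s)\preceq I/s$ for $s>0$. The Herglotz representation [17] then gives

$$F(s)=\frac1\pi\int_{\mathbb R}\frac{\mathrm{Re}\,F(j\omega)}{s-j\omega}\,d\omega,\qquad\frac1\pi\int_{\mathbb R}\mathrm{Re}\,F(j\omega)\,d\omega\preceq I .$$

Put $\theta=\sqrt{\epsilon_0}$. Let $\mathcal S$ be the union of the sets $\{\omega:|\omega-\lambda/\omega|\le\gamma/\theta\}$ over the eigenvalues in Lemma 4.3(2). The map $\omega\mapsto\omega-\lambda/\omega$ preserves Lebesgue measure. Hence $\mathcal S$ has measure $O(\gamma/\theta)$, and

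$$\int_{\mathcal S}\mathrm{tr}\,\mathrm{Re}\,T_B\ge2\pi-O(\theta+n^{-2}),\qquad\int_{\mathcal S}\|T_B-\hat T_B\|=O(\theta).$$

It follows that both real parts have trace integral $O(\theta+n^{-2})$ outside $\mathcal S$. For small $\epsilon_0\le1/100$ and large $n$, the representation yields

$$\|T_B(s)-\hat T_B(s)\|\le\frac1{100\max\{\mathrm{Re}\,s,\gamma\}}. \tag{8}$$

*Step 2: the slow response forces a weak cut.* Choose $s_0>0$ with $s_0(s_0+\gamma)=w_*$, and let $v=(1,-1)^T$. In either network,

$$v^TT_B(s_0)v=\sup_x\frac{(x_0-x_n)^2}{\sum_ig_i^{-1}(s_0)x_i^2+x^TLx/s_0}.$$

In the chain, take $x_i=\mathrm{sign}(n/2-i)$. Since $\sum_im_i\le9$ and $x^TLx=2w_*$, the supremum is at least $4/(11(s_0+\gamma))$. By (8), in the equivalent it is at least $1/(4(s_0+\gamma))$. There it is also at most $s_0\hat\varrho$, where $\hat\varrho$ is the effective resistance between the terminals. Thus $\hat\varrho\ge1/(4w_*)$.

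*Step 3: the fast response crosses that cut.* Let $s_1=\sigma+j$ with $\sigma=n^{-6}$. By Lemma 4.3(1), the eigenvalue $1$ contributes $(1+o(1))/(8\sigma)$ in modulus to $T_{0n}(s_1)$. All other eigenvalues together contribute $O(n^5)$. By (8), $|\hat T_{0n}(s_1)|\ge1/(10\sigma)$. Passivity gives $|\hat T_{aa}(s_1)|\le1/\sigma$ at both terminals. Lemma 4.2 now gives

$$\frac1{10\sigma}\le4w_*N^3\Big(\frac2\sigma\Big)^{2N}\frac1{\sigma^2}.$$

Since $w_*\le2^{-n}$, we obtain $N\ge cn/\log n$. ∎

*Remark.* The inertias of the chain lie in $[1/\beta,\beta]$ with $\beta=n^82^n$. So the bound in Theorem 3.7 is at least of order $\log\beta/\log\log\beta$, already for $k=2$, $\mathcal H=\{1\}$ and $\epsilon=\epsilon_0$. Since $\alpha$ may be arbitrarily large, high algebraic connectivity does not remove the obstruction.

## V. Conclusion

We have shown that linearized, lossless power networks with comparable inertias and machines from a compact, strictly passive family have dynamic equivalents of bounded size. The guarantee holds at all frequencies and for every connected weighted graph, and the aggregate dynamics are preserved exactly. Aggregation alone does not achieve it, and no size bound holds when the inertias are unrestricted.

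The main open problem is quantitative: to find the growth of the optimal size in $k$, $\epsilon$ and $\beta$, and an efficient algorithm that attains it. Lossy lines and non-passive machines are also not covered by the present analysis.

## Appendix

**Proof of Lemma 2.1.** The measure $\mathcal I\mapsto\|P_{\mathcal I}Y\|_F^2$ has finitely many atoms and total mass $d$. Moving from left to right, take a maximal, possibly empty, interval of mass at most $\eta^2$, then the next atom as a single point, and repeat. Each such pair has mass greater than $\eta^2$, which gives the count.

Single points contribute no error. On the other intervals, the oscillations of $\phi_z$ are each at most $1$ and sum to at most $\pi$. By orthogonality, the squared Frobenius norm of the error is at most $\pi\eta^2$. ∎

**Proof of Lemma 2.2.** Call a uniformly bounded family of vectors *thin* if, for every accuracy, it lies within that accuracy of the complexification of a real subspace whose dimension is bounded independently of $A$ and its order.

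Finite sums of thin families are thin. Multiplication by bounded diagonal matrices that are constant on types preserves thinness: replace the subspace by the sum of its restrictions to the types. Multiplication by all the matrices $\phi_z(A)$ preserves thinness by Lemma 2.1.

With $b=\beta^2$ and $z'=t+jby$,

$$X=\frac1b\sum_{l\ge0}\big[\phi_{z'}(A)(I-D/b)\big]^l\phi_{z'}(A),\qquad\|I-D/b\|^2\le1-\beta^{-2}.$$

The series converges uniformly, so the vectors $Xe_a$ form a thin family. So do the vectors $\phi_z(A)^{-1}Xe_a=e_a-(D-I)Xe_a$. Finally, add the $e_a$ to the subspace. ∎

**Proof of Lemma 3.2.** Put $\theta=\eta/\sqrt\beta$, $n_0=\lceil4\beta/\theta^2\rceil$ and $\rho=\theta/(2n_0+2)$, and take $c<\rho^2$.

If the claim fails, normalize $P_{[0,c\chi_a]}e_a$ and multiply it by $M^{-1/2}$. This gives $x$ with $x^TMx=1$, $x^TLx\le c\chi_a$ and $x_a>\theta$. At most $n_0$ entries of $x$ are at least $\theta/2$. So some open subinterval of $[\theta/2,\theta]$ of length $\rho$ contains no entry. The set $S$ of nodes above this subinterval contains $a$ and has at most $n_0$ elements. It satisfies $\rho^2\partial S\le c\chi_a$, which contradicts the definition of $\chi_a$. ∎

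**Proof of Lemma 3.3.** Put $Z'=Z\cup\{-\sigma\}$. Let $\mathcal F_2$ be spanned by the columns of $W$ and the second components of the vectors in $\mathcal F$. For $\varsigma>0$, the matrix

$$G^\flat=G_{22}(I+\varsigma G_{22})^{-1}=\varsigma^{-1}\big(I-(I+\varsigma G_{22})^{-1}\big)$$

is a positive semidefinite Z-matrix of norm at most $1/\varsigma$. By functional calculus, $(G^\flat-z)^{-1}\to(G_{22}-z)^{-1}$ as $\varsigma\to0$, uniformly in $z\in Z'$ and in $G_{22}\succeq0$. Fix a small $\varsigma$ and a fine finite net of $Z'$. Let $\mathcal U$ be spanned by $\mathcal F_2$ and by the real and imaginary parts of $(G^\flat-z)^{-1}\mathcal F_2$, for $z$ in the net.

Let $v_i$ be the rows of an orthonormal basis matrix of $\mathcal U$. Group the indices with $v_i\ne0$ by their type and by the point nearest to $v_i/\|v_i\|$ in an $\varepsilon$-net of the unit sphere. For each group, let $Q$ have one unit column, proportional to $\|v_i\|$ on that group and zero elsewhere. Replacing each direction by its net point shows that

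$$\|(I-QQ^T)x\|\le\varepsilon\sqrt{\dim\mathcal U}\,\|x\|\qquad(x\in\mathcal U).$$

The matrix $G'_{22}=Q^TG^\flat Q$ is a positive semidefinite Z-matrix. For $f\in\mathcal F_2$, $z$ in the net and $x=(G^\flat-z)^{-1}f$,

$$(G'_{22}-z)Q^Tx=Q^Tf-Q^TG^\flat(I-QQ^T)x .$$

The resolvents are uniformly bounded and Lipschitz on $Z'$. Hence we can make

$$Q(G'_{22}-z)^{-1}Q^Tf-(G_{22}-z)^{-1}f$$

as small as we wish, uniformly over unit $f\in\mathcal F_2$ and $z\in Z'$. This proves part 2, and the first bound in part 1 holds for small $\varepsilon$.

Finally, let $(x_1,x_2)=(G-z)^{-1}f$ with $f\in\mathcal F$ a unit vector and $z\in Z$. Then $\|x_1\|\le1/y_0$ and $x_2=(G_{22}-z)^{-1}(f_2+Wx_1)$. Put $x_2'=(G'_{22}-z)^{-1}Q^T(f_2+Wx_1)$. Then $Qx_2'$ is close to $x_2$, and

$$(G'-z)(x_1,x_2')=Jf+\big(W^T(x_2-Qx_2'),\,0\big).$$

Since $\|(G'-z)^{-1}\|\le1/y_0$, the remaining bound follows. All choices depend only on the stated quantities. ∎

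**Proof of Lemma 3.4.** Fix a mode $i$ of level $\ell$. Let $\xi'$ be the restriction of $\xi_i$ to the complement of $\mathcal K_{\ell-1}$. By (6) and (7), $(A_\ell-\alpha_i)\xi'=o(\Omega_\ell)$. With $\zeta=j\Omega_\ell$, put

$$\psi'=(\alpha_i-\zeta)(A'_\ell-\zeta)^{-1}J_\ell\xi' .$$

Lemma 3.3 gives $\psi'=J_\ell\xi'+O(\tau_\ell)$. Therefore

$$(A'_\ell-\alpha_i)\psi'=(\alpha_i-\zeta)(J_\ell\xi'-\psi')=O(\tau_\ell\Omega_\ell).$$

Let $\psi_i$ equal $\mathrm{Re}\,\psi'$ on the coarse nodes of level $\ell$, equal $\xi_i$ on $\mathcal K_{\ell-1}$, and vanish elsewhere. By (6) and (7), the residual $r_i=\alpha_i\psi_i-A_0\psi_i$ is

$$O(\tau_\ell\Omega_\ell)\text{ on level }\ell,\qquad O(\Omega_{\ell'})\text{ on level }\ell'<\ell,\qquad0\text{ on higher levels}. \tag{9}$$

Let $\Psi=[\psi_i]$ and $R=[r_i]$. We claim that $\Psi^T\Psi=I+O(\tau)$. Within one level this follows from Lemma 3.3(1). If $\ell(l)<\ell(i)$, then

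$$(\alpha_i-\alpha_l)\psi_i^T\psi_l=r_i^T\psi_l-r_l^T\psi_i=O(\Omega_{\ell(l)}),$$

so $\psi_i^T\psi_l=o(1)$. This proves the claim.

For small $\tau$, there is thus an upper triangular $\Theta$ with

$$\Theta^T\Theta=(1+\eta^2)I-\Psi^T\Psi,\qquad\|\Theta\|\le2\eta,\qquad\|\Theta^{-1}\|\le2/\eta .$$

Define

$$U=R\Theta^{-1},\qquad\Lambda+V=\Theta\Lambda\Theta^{-1}-U^T\Psi\Theta^{-1}.$$

The matrix $V$ is symmetric, because

$$\Theta^T(\Lambda+V)\Theta=(1+\eta^2)\Lambda-\Psi^T\Psi\Lambda-\Lambda\Psi^T\Psi+\Psi^TA_0\Psi .$$

The definitions give $\hat A\begin{bmatrix}\Psi\\\Theta\end{bmatrix}=\begin{bmatrix}\Psi\\\Theta\end{bmatrix}\Lambda$. Taking these columns as the $\hat\xi_i$ proves part 1.

Since $\Theta^{-1}$ is upper triangular, column $i$ of $U$ also satisfies (9). Likewise, column $l$ of $\Psi\Theta^{-1}$ is bounded and supported on levels at most $\ell(l)$. The matrix $\Theta\Lambda\Theta^{-1}$ is upper triangular with diagonal $\Lambda$. So, for $i\ge l$,

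$$V_{il}=-(Ue_i)^T(\Psi\Theta^{-1}e_l).$$

This is $O(\tau_\ell\Omega_\ell)$ if both levels equal $\ell$, and $O(\Omega_{\ell(l)})$ otherwise. Symmetry gives the remaining entries. ∎

**Proof of Lemma 3.5.** Set $u=\tau_\ell^{1/3}$ on the tuning nodes of level $\ell$, and $u_x=\sqrt{m_x}$ on the core. Fix a level $\ell$, divide all matrices by $\Omega_\ell$, and use the notation of Lemma 3.3, with $\sigma=\tau_\ell$.

By Lemma 3.4(2) and $\tau_{\ell+1}^{1/3}=\sigma^{4/3}$, the restriction of $(2/\eta)|\Delta|u$ to the coarse nodes of this level is strictly smaller than some vector $f=(f_1,f_2)>0$ of norm $O(\sigma^{4/3})$.

We first bound the static margin of the original network. Let $(\mu_1,\mu_2)$ be the restriction of $(\sqrt{m_i})_i$ to the two blocks of $G$. It satisfies $G\mu\ge0$. Put $\Phi=(G_{22}+\sigma)^{-1}W\ge0$, with columns $\varphi_x$. The second block row gives

$$\mu_2\ge\Phi\mu_1+\sigma(G_{22}+\sigma)^{-1}\mu_2 ,$$

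and in particular $\mu_2\ge\sqrt{m_x}\,\varphi_x$. Substituting in the first block row gives, for $x\in\mathcal C_\ell$,

$$\big[(G_{11}+\sigma-W^T\Phi)\mu_1\big]_x\ge\sigma\big(\sqrt{m_x}+\varphi_x^T\mu_2\big)\ge\sigma\sqrt{m_x}\,\big(1+\|\varphi_x\|^2\big). \tag{10}$$

Moreover,

$$\sigma\|\varphi_x\|^2\le\varphi_x^TWe_x\le\frac{\mu_2^TWe_x}{\sqrt{m_x}}\le\frac{\partial\mathcal K_\ell}{m_x\Omega_\ell}=O(1).$$

On the remaining coarse nodes of this level, define

$$u_2=(G'_{22}+\sigma)^{-1}(Q^TW\mu_1+f_2)>0 .$$

By Lemma 3.3(2), $\|u_2\|=O(\sigma^{-1/2})$. We now check (5) on the three kinds of node.

- On these remaining coarse nodes, $A_1u=f_2$, which is enough.
- At $x\in\mathcal C_\ell$, (10) and Lemma 3.3(2) give, for small $\tau$,
$$(A_1u)_x\ge\sigma\sqrt{m_x}\,(1+\|\varphi_x\|^2)-O(\sigma^{4/3})(1+\|\varphi_x\|)>f_x .$$
- At a tuning node, $A_1u$ is at least a constant times $\sigma^{1/3}$. The contributions to $|\Delta|u$ are $O(\sigma^{1/2})$ from the same level, $O(\sigma^{4/3})$ from higher levels, and $o(1)$ from lower levels.

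This proves (5), and $\|u\|$ is bounded for fixed $\tau$. ∎

**Proof of Lemma 3.6.** We first show that

$$\|\phi_z(\hat A)J_\ell f-J_\ell\phi_z(A)f\|\le\eta \tag{11}$$

for $z\in\Omega_\ell Z$ and all unit vectors $f$ in the span of the columns of the $P_{\mathcal I}Y$. Constants in this part of the proof may depend on $K$.

Put $A^\circ=\bigoplus_{\ell'}A'_{\ell'}$. By (6), $A$ differs by $o(\Omega_\ell)$ from $A_\ell\oplus\bigoplus_{\ell'<\ell}A_{\mathcal C_{\ell'}\mathcal C_{\ell'}}$. For $\ell'<\ell$, the matrix $A'_{\ell'}$ acts on vectors supported in $\mathcal C_{\ell'}$ as $A_{\mathcal C_{\ell'}\mathcal C_{\ell'}}$ does, up to $o(\Omega_\ell)$. Hence (2) and Lemma 3.3(1) give

$$\phi_z(A^\circ)J_\ell f-J_\ell\phi_z(A)f=O(\tau).$$

The vector $x=(A^\circ-z)^{-1}J_\ell f$ has norm $O(1/\Omega_\ell)$ and is supported on coarse nodes of level at most $\ell$. By Lemma 3.4(2), $\hat Ax-A^\circ x$ is $O(\tau)$ plus a bounded combination of the vectors $e_i$ at tuning nodes of level greater than $\ell$.

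For such a tuning node, $\alpha_i^{-1}(\hat A-z)e_i$ equals $e_i+O(\tau)$ plus a bounded combination of tuning nodes of still higher level. Applying $\phi_z(\hat A)$ to it gives $-jy\alpha_i^{-1}e_i=o(1)$. Downward induction on the level yields $\phi_z(\hat A)e_i=O(\tau)$. Now (2) gives $\phi_z(\hat A)J_\ell f-\phi_z(A^\circ)J_\ell f=O(\tau)$, which proves (11).

Next, write $Y=Y_1+Y_2$, where $Y_1$ is the sum of $P_{\mathcal I}Y$ over the intervals that are narrow at level $\ell$. Let $\Xi$ and $\Lambda_\ell$ collect the modes of this level and their values. Then $Y_1=\Xi C$ with $\|C\|\le1$. Lemmas 2.1 and 3.4(1) give, for every $z$,

$$\|\phi_z(A)Y_1-\Xi\phi_z(\Lambda_\ell)C\|\le2\eta,\qquad\|\phi_z(\hat A)J_\ell\Xi-J_\ell\Xi\phi_z(\Lambda_\ell)\|\le6\eta .$$

So $Y_1$ contributes at most $8\eta$ to the error.

If $y\ge y_0\Omega_\ell$, then $Y_2$ contributes at most $\eta$, by (11). Otherwise $t\in[\Omega_\ell/(2K),K\Omega_\ell]$, and we put $z'=t+jy_0\Omega_\ell$. By the choice of $\delta$, the interval $|\lambda-t|\le\delta\Omega_\ell/2$ meets at most two of the intervals that make up $Y_2$, and neither is a single point. Outside that interval, $|\phi_{z'}|\le\eta$. Thus $\|\phi_{z'}(A)Y_2\|\le2\eta$, and (11) gives $\|\phi_{z'}(\hat A)J_\ell Y_2\|\le3\eta$. Since $|\phi_z|\le|\phi_{z'}|$, the contribution of $Y_2$ is at most $5\eta$. ∎

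**Proof of Lemma 4.2.** Let $x=T(s)e_a$ and $\kappa=|s|/\mathrm{Re}\,s$. Suppose that a nonempty set $S$ not containing $a$ satisfies $\min_S|x_i|>\kappa\max_{S^c}|x_l|$. Multiply the equation of each node $i\in S$ by $\bar x_i$, add, and take real parts. The total must be zero. The node dynamics and the lines inside $S$ contribute nonnegative terms. Each line leaving $S$ contributes

$$w_{il}\,\mathrm{Re}\,\frac{\bar x_i(x_i-x_l)}s\ge\frac{w_{il}|x_i|}{|s|}\Big(\frac{|x_i|}\kappa-|x_l|\Big)>0 .$$

Since the graph is connected, this is a contradiction. Sorting the moduli now gives $\max_i|x_i|\le\kappa^N|T_{aa}|$. In the same way, $x'=T(s)e_b$ satisfies $\max_i|x'_i|\le\kappa^N|T_{bb}|$.

Lines of weight greater than $N/\varrho$ cannot connect $a$ to $b$, since such a path would have resistance less than $\varrho$. So the set $S$ reachable from $a$ by these lines omits $b$ and has $\partial S\le N^3/(4\varrho)$. For $i\in S$, multiply the equation for $x$ by $x'_i$ and the equation for $x'$ by $x_i$. Subtracting and summing gives

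$$T_{ab}(s)=\frac1s\sum_{i\in S,\ l\notin S}w_{il}(x_ix'_l-x'_ix_l).$$

The bound follows. ∎

**Proof of Lemma 4.3.** We have $A=I-G$, where $G$ is tridiagonal with zero diagonal and off-diagonal entries $\kappa_e=w_e/\sqrt{m_{e-1}m_e}$. These entries satisfy $\kappa_e=\kappa_{n+1-e}$, and

$$\kappa_1=\tfrac1{\sqrt2},\quad\kappa_2=\tfrac1{\sqrt2}+O(n^{-8}),\quad\kappa_3\asymp n^{-4},\quad\kappa_e=\tfrac25\ \ (4\le e<n/2),\quad\kappa_{n/2}=\tfrac1{\sqrt{10}} .$$

The kernel of $G$ is spanned by a unit vector $\xi$, supported on the even nodes, with $\xi_{i+2}=-\xi_i\kappa_{i+1}/\kappa_{i+2}$. So $|\xi_i|\to1/2$ for $i\in\{0,2,n-2,n\}$, and $|\xi_i|\asymp n^{-4}$ at the other even nodes.

If $v$ is supported on the odd nodes and $l<n$ is even, telescoping gives

$$\sum_{i\le l}\xi_i(Gv)_i=\xi_l\kappa_{l+1}v_{l+1}.$$

Since $|\xi_l\kappa_{l+1}|\ge cn^{-4}$, we obtain $\|Gv\|\ge cn^{-9/2}\|v\|$. The nonzero eigenvalues of $G$ are plus and minus the singular values of its odd-to-even block. This proves part 1.

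Up to $O(n^{-4})$, each end of $G$ is an isolated block of order three with eigenvalues $0,\pm1$. Hence $\|(G^3-G)e_a\|=O(n^{-4})$. The component of $e_a$ at spectral distance greater than $n^{-3}$ from $\{0,\pm1\}$ therefore has norm $O(1/n)$.

Finally, $G$ differs by a matrix of rank at most $16$ from the tridiagonal matrix with all off-diagonal entries equal to $2/5$. The eigenvalues of that matrix are $\frac45\cos\frac{\pi l}{n+2}$, and they are at least $cn^{-2}$ apart. By interlacing, each of the three windows contains at most $33$ eigenvalues of $G$. This proves part 2. ∎
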